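# ASYMPTOTIC UNIQUENESS OF SOLUTIONS IN NONSMOOTH ESTIMATION AND STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized equation with a Lipschitz integrand and a maximal monotone multifunction is sampled near a true solution satisfying a linear error bound. The noise is assumed to have an absolutely continuous component, uniformly near that solution. The sampled equation is then shown to have no, one, or several local solutions with asymptotically the same probabilities as the true equation with a small Gaussian right-hand side, and the laws of the unique solutions merge in total variation. In this setting subinvertibility, a condition designed for existence, forces uniqueness with probability tending to one. Without the noise assumption the number of solutions can grow arbitrarily fast, even when the true equation is $x=0$.

**Keywords:** generalized equations, stochastic programs, uniqueness, subinvertibility, total variation.

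## 1. Introduction

Constrained M-estimates and the Kuhn–Tucker pairs of sampled stochastic programs are elements of random sets

$$\mathbf J^\nu=\{x\in U \mid 0\in \overline{\mathbf f}^\nu(x)+N(x)\},\qquad \overline{\mathbf f}^\nu(x)=\frac1\nu\sum_{i=1}^\nu f(x,\mathbf s_i). \tag{1.1}$$

Here $U\subset\mathbb R^n$ is a neighborhood of a zero $x^*$ of $F=E\mathbf f+N$. King and Rockafellar [9] found the asymptotic distribution of selections from $\mathbf J^\nu$ when $f(\cdot,s)$ is merely Lipschitz. We ask whether there is anything to select. When is $\mathbf J^\nu$ a single point?

The usual proof of uniqueness requires $\overline{\mathbf f}^\nu-E\mathbf f$ to have a small Lipschitz constant, which need not happen under the hypotheses of [9]. In fact those hypotheses allow $\mathbf J^\nu$ to have more points than any prescribed function of $\nu$ (Theorem 4.2).

One assumption on the noise changes the answer. Suppose that some convolution power of the law of $f(x,\mathbf s_1)$ has an absolutely continuous component, uniformly in $x$. Suppose also that $N$ is maximal monotone and that $F$ satisfies a linear error bound at $x^*$. We compare (1.1) with

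$$\nu^{-1/2}\mathbf w\in F(x),\qquad x\in U, \tag{1.2}$$

where $\mathbf w$ is centered normal with the covariance of $f(x^*,\mathbf s_1)$. For each equation, record "none", "many", or the unique solution. Theorem 2.5 says that the total variation distance between the two records tends to zero. No derivative of $E\mathbf f$ or $N$ at $x^*$ is required.

Asymptotic uniqueness is therefore equivalent to a property of $F$ alone, and we show that subinvertibility implies this property (Theorem 2.6). With strong regularity and third moments the distance is $O(\nu^{-1/2})$ (Theorem 2.7). Section 3 turns the criterion into an exact second-order condition for a class of stochastic programs. Section 4 shows that "many" cannot be refined to an exact count and that the noise assumption cannot be omitted.

For smooth likelihood equations, local uniqueness is a theorem of Foutz [5]. For generalized equations with smooth integrands it follows from Robinson's strong regularity [12]; see [15, Section 5.2]. Tian and Royset [18, 19] showed that the uniform law of large numbers behind these arguments fails for Lipschitz integrands, and they recovered it under separability or definability assumptions [19]. We use neither assumption. For unconstrained Lipschitz equations with $p\ge3$ moments, Shao and Zhang [14] obtained a normal approximation over convex sets with error $O(\nu^{-1/2+1/(2p-2)})$. They need no density and they track the dimension. Our bound has the optimal order, covers all Borel sets, and allows constraints.

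Two earlier ideas enter the proof. One is the Kac–Rice method, applied to densities of M-estimates by Skovgaard [16] and by Almudevar, Field and Robinson [1]. We use it only as a lower bound, and only for zeros at which the sampling error has small difference quotients. The other is the count of non-affine scales of a Lipschitz map, due to Dorronsoro [2] and used by Jones [7] to find bi-Lipschitz pieces.

## 2. General Theory

Let $U$ be a closed ball centered at $x^*$, let $f:U\times S\to\mathbb R^n$, and put $T(w)=U\cap F^{-1}(w)$. The following assumptions are in force throughout this section.

**Analytical Assumptions.**

**A.1** The multifunction $N:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone, and $0\in F(x^*)$.

**A.2** There is $\lambda$ such that $|x-x^*|\le\lambda|w|$ whenever $x\in T(w)$.

By the definition of the contingent derivative, A.2 holds for small $U$ exactly when $DF^{-1}(0|x^*)(0)=\{0\}$. This is weaker than the single-valuedness assumption M.4 of [9].

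**Probabilistic Assumptions.**

**P.1** The function $f$ is continuous in $x$ and measurable in $s$.

**P.2** The $\mathbf s_i$ are independent and identically distributed on a complete probability space.

**P.3** $E|f(x^*,\mathbf s_1)|^2<\infty$.

**P.4** Each $f(\cdot,s)$ has a Lipschitz constant $a(s)$ on $U$, with $Ea(\mathbf s_1)^2<\infty$.

**P.5** There are $k\ge1$, $\beta>0$ and $M<\infty$ such that, for every $x\in U$, the law of $\sum_{i\le k}f(x,\mathbf s_i)$ dominates a measure of mass $\beta$ with Lebesgue density at most $M$.

Only P.5 is additional to the probabilistic assumptions of [9]. It makes $\Sigma=\operatorname{cov}f(x^*,\mathbf s_1)$ nonsingular. Let $\gamma$ and $\varphi$ be the law and density of a centered normal vector $\mathbf w$ with covariance $\Sigma$.

For a set $Y$, let $\pi(Y)$ be its element if it is a singleton. Otherwise let $\pi(Y)$ be the symbol *none* or *many*, as appropriate. We write $d_{TV}$ for the total variation distance between laws and $B$ for the closed unit ball. Constants denoted $C$ may change from line to line. For the area formula and Morrey's inequality we refer to [3].

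We first remove the multifunction by Minty's parametrization. Extend $f(\cdot,s)$ to $\mathbb R^n$ by composing it with the projection onto $U$. The resolvent $R=(I+N)^{-1}$ and the map $I-R$ are everywhere defined and nonexpansive. Put $y^*=x^*-E\mathbf f(x^*)$, so that $R(y^*)=x^*$, and define

$$\begin{aligned}
\Phi(y)&=E\mathbf f(R(y))+y-R(y), & \Phi_\nu(u)&=\sqrt\nu\,\Phi(y^*+u/\sqrt\nu),\\
x_\nu(u)&=R(y^*+u/\sqrt\nu), & \xi(u)&=\sqrt\nu\,(\overline{\mathbf f}^\nu-E\mathbf f)(x_\nu(u)).
\end{aligned}$$

Let $\Theta=\Phi_\nu+\xi$. The maps $\Phi_\nu$ are uniformly Lipschitz and vanish at $0$.

The map $R$ is a bijection from $\Phi^{-1}(w)$ onto $F^{-1}(w)$, with inverse

$$x\mapsto x+w-E\mathbf f(x). \tag{2.1}$$

The same holds with $\overline{\mathbf f}^\nu$ in place of $E\mathbf f$. Hence, among the points with $x_\nu(u)\in U$, the zeros of $\Theta$ correspond bijectively to $\mathbf J^\nu$, and the solutions of $\Phi_\nu(u)=w$ to $T(w/\sqrt\nu)$. By A.2 and (2.1), there is $\lambda'$ such that

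$$|u|\le\lambda'|\Phi_\nu(u)|\quad\text{whenever }x_\nu(u)\in U. \tag{2.2}$$

Our first result is deterministic. For most values of a Lipschitz map, a perturbation with small difference quotients at one preimage cannot change whether a second preimage exists. The constant must not depend on the map.

**Proposition 2.1.** *Let $Q$ be a closed cube and let $L,\eta>0$. There is $c>0$ such that every $L$-Lipschitz map $\Psi:\mathbb R^n\to\mathbb R^n$ admits a compact set $A\subset Q$ with the following properties.*

(a) *The set $(\Psi(Q)+cB)\setminus\Psi(A)$ has volume at most $\eta$.*

(b) *$|\Psi(u)-\Psi(v)|\ge c|u-v|$ for $u,v\in A$.*

(c) *Let $u\in A$, and let $e:Q\to\mathbb R^n$ be continuous with $|e(v)|\le c|v-u|$ on $Q$. Then $\Psi+e$ takes the value $\Psi(u)$ on $Q\setminus\{u\}$ if and only if $\Psi$ does.*

**Proof.** *Step 1: unstable values.* For a closed cube $Q'$, let $E_\delta(\Psi,Q')$ be the union of the sets $g_1(Q')\setminus g_2(Q')$, over all continuous $g_1,g_2$ with $\sup_{Q'}|g_i-\Psi|<\delta\operatorname{diam}Q'$. This set is open and bounded. We claim that

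$$\operatorname{vol}E_\delta(\Psi,Q')\le\omega(\delta)\operatorname{vol}Q', \tag{2.3}$$

where $\omega$ depends only on $n$ and $L$, and $\omega(\delta)\to0$ as $\delta\to0$.

By scaling and translation, take $Q'$ to be the unit cube and $\Psi(0)=0$. For fixed $\Psi$, a point of $\bigcap_\delta E_\delta(\Psi,Q')$ lies in $\Psi(Q')$. By stability of the Brouwer degree, it is not the image of an interior point at which $\Psi$ has an invertible derivative. The area formula shows that the intersection is null, so the volumes tend to zero. The convergence is uniform in $\Psi$ by the Arzelà–Ascoli theorem, because $E_\delta(\Psi',Q')\subset E_{2\delta}(\Psi,Q')$ when $\sup_{Q'}|\Psi'-\Psi|\le\delta$.

*Step 2: flat cubes.* Fix $\varepsilon>0$. Call a dyadic subcube $Q'$ of $Q$, of diameter $d$, *flat* if $\Psi$ is within $\varepsilon d$ of an affine map on $Q'+4dB$. Then

$$\sum_{Q'\text{ not flat}}\operatorname{vol}Q'\le C(n,L,\varepsilon)\operatorname{vol}Q. \tag{2.4}$$

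We recall a proof of this known estimate [2, 7]. Subtract a constant from $\Psi$ and cut it off beyond distance $14\operatorname{diam}Q$ from $Q$. Plancherel's theorem gives

$$\int_0^\infty\!\!\int_B\int_{\mathbb R^n}|\Psi(v+th)-2\Psi(v)+\Psi(v-th)|^2\,dv\,dh\,\frac{dt}{t^3}\le C\int|\nabla\Psi|^2\le C\operatorname{vol}Q.$$

For a cube that is not flat, the region $v\in Q'+4dB$, $5d\le t\le10d$ contributes at least a fixed multiple of $\operatorname{vol}Q'$. Otherwise rescaling and compactness would produce a continuous non-affine map with vanishing second differences on a convex set. These regions have bounded overlap, which proves (2.4).

*Step 3: discarding values.* Apply the Hardy–Littlewood maximal inequality to the image under $\Psi$ of Lebesgue measure on $Q$. Outside a set of volume $\eta/5$, every $w$ satisfies

$$\operatorname{vol}\{v\in Q\mid|\Psi(v)-w|\le\rho\}\le C\rho^n\quad\text{for all }\rho>0.$$

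If $|\Psi(v)-w|\le\rho$, then $\Psi$ maps $v+\rho B$ into $w+(L+1)\rho B$. Comparing volumes, we obtain an integer $K=K(Q,L,\eta)\ge1$ with the following property.

$(*)$ For each $\rho>0$, at most $K$ points of $Q$ at mutual distances at least $2\rho$ can be mapped into $w+\rho B$.

In particular, $Y(w)=Q\cap\Psi^{-1}(w)$ has at most $K$ points.

Take $\varepsilon=1/(4K)$ in Step 2. Discard also $E_\delta(\Psi,Q)$ and the sets $E_\delta(\Psi,Q')$ for all cubes that are not flat. By (2.3) and (2.4), we can choose $\delta=\delta(Q,L,\eta)$ so that this costs volume at most $2\eta/5$. Put $c_0=\min(\varepsilon,\delta/6)$. Every remaining $w$ has a second property.

$(**)$ Suppose $u\in Y(w)$, $v\in Q$, $t=|v-u|>0$ and $|\Psi(v)-w|\le c_0t$. If $e$ is continuous and $|e|\le c_0|\cdot-u|$ on $Q$, then $\Psi+e$ takes the value $w$ at a point of $Q$ within $t/2$ of $v$.

To see this, choose a dyadic cube $Q'\ni v$ of diameter $d\in(t/4,t/2]$. The segment $[u,v]$ lies in $Q'+4dB$. If $Q'$ were flat, we would have $|\Psi-w|\le2\varepsilon d+c_0t\le t/(2K)$ on this segment. Then $K+1$ equally spaced points would violate $(*)$. So $Q'$ is not flat, and $w\notin E_\delta(\Psi,Q')$. Both $\Psi+w-\Psi(v)$ and $\Psi+e$ are within $5c_0d<\delta d$ of $\Psi$ on $Q'$. The first takes the value $w$ on $Q'$, so the second does too.

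Property (c) follows whenever $\Psi(u)$ has not been discarded and $c\le c_0$. Indeed, a second solution of either equation can serve as $v$ in $(**)$, which then supplies a second solution of the other.

*Step 4: a Lipschitz selection.* Let $w$ be a remaining value in $\Psi(Q)$. Applying $(**)$ with $e=0$ and with $u$ a point of $Y(w)$ nearest to $v$, we find

$$\operatorname{dist}(v,Y(w))\le|\Psi(v)-w|/c_0\qquad(v\in Q).$$

For two such values, $Y(w)$ and $Y(w')$ are therefore within Hausdorff distance $h=|w-w'|/c_0$.

Each fiber has at most $K$ points. By averaging over unit vectors, we find $\kappa=\kappa(Q,L,\eta)>0$ and a unit vector $\theta$ such that

$$|\theta\cdot(u-v)|\ge\kappa|u-v|\qquad(u,v\in Y(w))$$

outside a further set of values of volume $\eta/5$. Let $\sigma(w)$ minimize $\theta\cdot u$ over $Y(w)$. The minimum values at $w$ and $w'$ differ by at most $h$. A point of $Y(w)$ within $h$ of $\sigma(w')$ is thus within $2h/\kappa$ of $\sigma(w)$. Hence $\sigma$ has Lipschitz constant $(1+2/\kappa)/c_0$.

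Choose a compact subset $V$ of the remaining values in $\Psi(Q)$, losing volume at most $\eta/5$, and set $A=\sigma(V)$. Take $c\le c_0/(1+2/\kappa)$ with $c<\delta\operatorname{diam}Q$. Then (b) and (c) hold. So does (a), because $(\Psi(Q)+cB)\setminus\Psi(Q)\subset E_\delta(\Psi,Q)$. □

Next we show that the sampling error has small difference quotients at most points. Split the sample into halves of sizes $\nu_1=\lfloor\nu/2\rfloor$ and $\nu_2=\nu-\nu_1$. Correspondingly write $\xi=\xi_1+\xi_2$, with $\xi_1,\xi_2$ centered and independent. Define

$$\ell(g,u)=\sup_{0<|v-u|\le\sqrt\nu}\frac{|g(v)-g(u)|}{|v-u|}.$$

For continuous $g$ this is lower semicontinuous in $u$.

**Lemma 2.2.** *For almost every $u$ one has $E|\nabla\xi_j(u)|^2\le C/\nu$. For every $\varepsilon>0$ and every unit cube $Q'$,*

$$\int_{Q'}P\{\ell(\xi_j,u)>\varepsilon\}\,du\le C_\varepsilon\,\nu^{-1}\log\nu.$$

**Proof.** The map $\xi_j$ is a sum of independent centered maps with Lipschitz constants $(a(\mathbf s_i)+Ea)/\nu$. By the theorems of Rademacher and Fubini, at almost every $u$ these maps are almost surely differentiable. Their derivatives are centered, by dominated convergence. This proves the first assertion.

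By Chebyshev's inequality, $\xi_j$ is $(2Ea+1)$-Lipschitz outside an event of probability $C/\nu$. In that case Morrey's inequality with exponent $n+2$ gives

$$\ell(\xi_j,u)^{n+2}\le C\sup_{0<r\le\sqrt\nu}r^{-n}\int_{u+rB}|\nabla\xi_j|^2.$$

By the maximal inequality, the set of $u\in Q'$ for which some $r\le1$ makes the right side exceed $\varepsilon^{n+2}$ has volume at most $C_\varepsilon\int_{Q'+B}|\nabla\xi_j|^2$. The expectation of this bound is at most $C_\varepsilon/\nu$. For $r\ge1$ it suffices, after changing $C$, to consider $O(\log\nu)$ dyadic radii. Markov's inequality bounds the contribution of each by $C_\varepsilon/\nu$. □

The zeros of $\Theta$ depend on the sample, so they might all lie among the exceptional points. Assumption P.5 prevents this. Let $Q_\nu=[-r\sqrt\nu,r\sqrt\nu]^n$, with $r>0$ so small that $\operatorname{diam}Q_\nu\le\sqrt\nu$ and $x_\nu(Q_\nu)\subset U$. With $\tau_\nu$ from Theorem A1 of the Appendix, put

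$$\delta_\nu=\tau_{\nu_1}+\tau_{\nu_2}+\nu^{-1/2}\longrightarrow0.$$

**Lemma 2.3.** *Let $c>0$, and let $D\subset Q_\nu$ be a Borel set on which $|\Phi_\nu(u)-\Phi_\nu(v)|\ge c|u-v|$. Call $u$ quiet if $\ell(\xi_j,u)\le c/3$ for $j=1,2$. Then*

$$P\{\Theta\text{ has a quiet zero in }D\}\ge\gamma(\Phi_\nu(D))-C\delta_\nu,$$

*where $C$ depends on $c$ but not on $D$ or $\nu$.*

**Proof.** The area formula gives $\gamma(\Phi_\nu(D))=\int_D|\det\nabla\Phi_\nu|\,\varphi(\Phi_\nu)$. By inner regularity we may therefore take $D$ compact.

Let $G_t$ be the compact random set of quiet $u\in D$ with $|\Theta(u)|\le t$. The map $\Theta$ is injective on $G_t$, so

$$\int_{G_t}|\det\nabla\Theta|\le\operatorname{vol}(tB)\,1\{G_t\ne\emptyset\}.$$

At a density point of $D$ where $\Phi_\nu$ is differentiable, the singular values of $\nabla\Phi_\nu$ are at least $c$. Hence, almost everywhere on $D$,

$$|\det\nabla\Theta|\ge|\det\nabla\Phi_\nu|\,(1-|\nabla\xi|/c)_+^n\ge|\det\nabla\Phi_\nu|\,h_1h_2,$$

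where

$$h_j=1\{\ell(\xi_j,u)\le c/3\}\,\bigl(1-2n|\nabla\xi_j(u)|/c\bigr)_+.$$

Taking expectations, we obtain

$$P\{G_t\neq\emptyset\}\ge\int_D|\det\nabla\Phi_\nu(u)|\,\frac{E[h_1h_2;\,|\xi(u)+\Phi_\nu(u)|\le t]}{\operatorname{vol}(tB)}\,du. \tag{2.5}$$

Fix $u$. Let $p_j$ be the centered normal density with covariance $(\nu_j/\nu)\Sigma$, so that $p_1*p_2=\varphi$. The covariance of $f(x,\mathbf s_1)$ is Lipschitz in $x$, and $|x_\nu(u)-x^*|\le|u|/\sqrt\nu$. By Theorem A1, the law of $\xi_j(u)$ therefore dominates the density

$$q_j(z)=\bigl(p_j(z)-C(1+|u|)\delta_\nu e^{-|z|}\bigr)_+.$$

Put $\bar h_j(z)=E[h_j\mid\xi_j(u)=z]$. By independence, the measure $E[h_1h_2;\,\xi(u)\in\cdot\,]$ dominates the density $(\bar h_1q_1)*(\bar h_2q_2)$. Since $0\le\bar h_jq_j\le p_j$, this density is at least

$$\varphi-(p_1-\bar h_1q_1)*p_2-p_1*(p_2-\bar h_2q_2).$$

Now $(p_1-q_1)*p_2(z)\le C(1+|u|)\delta_\nu e^{-|z|}$. Also, by Hölder's inequality,

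$$((1-\bar h_1)q_1)*p_2(z)\le\|1-h_1\|_{L^{3/2}}\,(p_1*p_2^3)(z)^{1/3}\le C\|1-h_1\|_{L^{3/2}}\,e^{-|z|}.$$

The same estimates hold with the indices exchanged. Let $b(u)=\sum_jP\{\ell(\xi_j,u)>c/3\}$. Lemma 2.2 gives $\|1-h_j\|_{L^{3/2}}\le b(u)^{2/3}+C\nu^{-1/2}$. So the measure in question dominates the signed density

$$\varphi(z)-Ce^{-|z|}\bigl[(1+|u|)\delta_\nu+b(u)^{2/3}\bigr].$$

Insert this in (2.5) and let $t\downarrow0$. By compactness, the left side tends to $P\{G_0\ne\emptyset\}$. Using (2.2), we get

$$P\{G_0\ne\emptyset\}\ge\gamma(\Phi_\nu(D))-C\int_De^{-|u|/\lambda'}\bigl[(1+|u|)\delta_\nu+b(u)^{2/3}\bigr]du.$$

By Lemma 2.2 and Jensen's inequality on unit cubes, the integral is at most $C\delta_\nu+C(\nu^{-1}\log\nu)^{2/3}\le C\delta_\nu$. □

**Proposition 2.4.** *Let $\Psi_\nu:\mathbb R^n\to\mathbb R^n$ be uniformly Lipschitz with $\Psi_\nu(0)=0$. Let $Q$ be a cube centered at $0$ on which the Lipschitz constant of $\Phi_\nu-\Psi_\nu$ tends to zero. Then*

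$$d_{TV}\bigl(\pi(Q\cap\Theta^{-1}(0)),\ \pi(Q\cap\Psi_\nu^{-1}(\mathbf w))\bigr)\to0.$$

**Proof.** Fix $\eta>0$. Apply Proposition 2.1 to $\Psi_\nu$ to obtain a set $A$ and a constant $c$ that does not depend on $\nu$. Let $A^1$ be the set of $u\in A$ that are the only preimage of $\Psi_\nu(u)$ in $Q$, and let $A^2=A\setminus A^1$. These sets are Borel, since $A^2$ is $\sigma$-compact. Write $Z=Q\cap\Theta^{-1}(0)$.

For large $\nu$ we have $Q\subset Q_\nu$, and $\Phi_\nu-\Psi_\nu$ is $(c/2)$-Lipschitz on $Q$. Lemma 2.3 then applies, with constant $c/2$, to every Borel set $D\subset A$. By the area formula, $\gamma(\Phi_\nu(D))=\gamma(\Psi_\nu(D))+o(1)$ uniformly in $D$.

If $u\in A$ is a quiet zero, then $e(v)=\Theta(v)-\Psi_\nu(v)+\Psi_\nu(u)$ satisfies $|e(v)|\le(c/2+c/3)|v-u|$ on $Q$. By Proposition 2.1(c), we have $Z=\{u\}$ if $u\in A^1$, while $Z$ has a second point if $u\in A^2$. Thus, uniformly over Borel sets $H\subset Q$,

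$$P\{\pi(Z)\in H\}\ge\gamma(\Psi_\nu(A^1\cap H))-o(1),\qquad P\{\pi(Z)=\textit{many}\}\ge\gamma(\Psi_\nu(A^2))-o(1).$$

Under P.1–4, the process $\sqrt\nu(\overline{\mathbf f}^\nu-E\mathbf f)$ converges in distribution in the space of continuous functions on $U$ [9, Theorem A3]. Hence $\sup_Q|\Theta-\Psi_\nu-\xi(0)|\to0$ in probability. Also $d_{TV}(-\xi(0),\mathbf w)\to0$, by Theorem A1. It follows that

$$P\{\pi(Z)=\textit{none}\}\ge1-\gamma(\Psi_\nu(Q)+cB)-o(1).$$

Combine the three bounds with Proposition 2.1(a). Uniformly over measurable sets $H$ of outcomes,

$$P\{\pi(Z)\in H\}\ge P\{\pi(Q\cap\Psi_\nu^{-1}(\mathbf w))\in H\}-\eta\sup\varphi-o(1).$$

Taking complements gives the opposite inequality, and $\eta$ is arbitrary. □

**Theorem 2.5.** (Comparison.) *Under A.1–2 and P.1–5,*

$$d_{TV}\bigl(\pi(\mathbf J^\nu),\ \pi(T(\mathbf w/\sqrt\nu))\bigr)\to0. \tag{2.6}$$

*In particular, $P\{\mathbf J^\nu\text{ is a singleton}\}\to1$ if and only if the set $\{w\mid T(w)\text{ is a singleton}\}$ has Lebesgue density one at $0$.*

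**Proof.** By (2.2), the points $u$ representing $\mathbf J^\nu$ satisfy $|u|\le\lambda'\sup|\xi|$. Those representing $T(\mathbf w/\sqrt\nu)$ satisfy $|u|\le\lambda'|\mathbf w|$. Both bounds are tight, so with probability as close to one as we wish, all these points lie in a fixed cube $Q$. For large $\nu$ we have $x_\nu(Q)\subset U$. Apply Proposition 2.4 with $\Psi_\nu=\Phi_\nu$, and then apply the map $x_\nu$ to both outcomes. This gives (2.6).

For the last assertion, note that a measurable set $H$ satisfies $\gamma(\sqrt\nu H)\to0$ exactly when it has density zero at $0$. □

Following [8, 9], call $F$ *subinvertible* at $(x^*,0)$ if, on some ball $\varepsilon B$, the inverse $F^{-1}$ contains a multifunction $G$ with compact graph, nonempty convex values, and $x^*\in G(0)$. This is assumption M.3 of [9]. It appears to say nothing about solutions outside $G$, but here it excludes them.

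**Theorem 2.6.** (Uniqueness.) *Assume A.1–2 and P.1–5. If $F$ is subinvertible at $(x^*,0)$, then $\mathbf J^\nu$ is a singleton with probability tending to one. In particular, this holds for small $U$ under the hypotheses of [9, Theorem 2.7], provided $N$ is maximal monotone and P.5 is satisfied.*

**Proof.** The set $G(0)$ is convex and, by A.2, has $x^*$ as an isolated point. So $G(0)=\{x^*\}$. After reducing $\varepsilon$, we may assume that all values of $G$ lie in $U$. Put

$$\Gamma=\{x+w-E\mathbf f(x)\mid|w|\le\varepsilon,\ x\in G(w)\},\qquad\Gamma_0=\{y\in\Gamma\mid|\Phi(y)|=\varepsilon\}.$$

By (2.1), $\Phi$ maps the compact set $\Gamma$ onto $\varepsilon B$, and its fibers are homeomorphic to the convex sets $G(w)$.

We argue as in multivalued invariance of domain [6]. By the Vietoris–Begle theorem, a continuous surjection of compact metric spaces with acyclic fibers induces isomorphisms in Čech cohomology [17, Chapter 6]. So $\Gamma$ has the cohomology of a point, and $\Gamma_0$ that of an $(n-1)$-sphere. By Alexander duality, $\mathbb R^n\setminus\Gamma_0$ has a bounded component $O$, while $\mathbb R^n\setminus\Gamma$ has none. Hence $O\subset\Gamma\setminus\Gamma_0$.

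The set $\Gamma\setminus\Gamma_0$ is connected, since it admits a closed surjection with connected fibers onto an open ball. It therefore equals $O$. Thus $\Gamma$ is a neighborhood of $y^*$.

By A.2 and (2.1), it follows that $T(w)=G(w)$ for all small $w$. By the area formula for $\Phi$, the set $T(w)$ is finite for almost every $w$. A nonempty finite convex set is a singleton, so Theorem 2.5 applies. □

**Theorem 2.7.** (Rate.) *Assume A.1–2 and P.1–5. Suppose that $T$ is single-valued and Lipschitz on a neighborhood of $0$, and that $f(x^*,\mathbf s_1)$ and $a(\mathbf s_1)$ have finite third moments. Then the distance in (2.6) is $O(\nu^{-1/2})$.*

**Proof.** By (2.1), after reducing $r$ there is $c>0$ such that $|\Phi_\nu(u)-\Phi_\nu(v)|\ge c|u-v|$ on all of $Q_\nu$. A quiet zero $u\in Q_\nu$ is the only zero there, since $|\Theta(v)|\ge(c/3)|v-u|$ on $Q_\nu$.

By (2.2), a point of $\mathbf J^\nu$ represented outside $Q_\nu$ forces $\sup_U|\overline{\mathbf f}^\nu-E\mathbf f|\ge r/\lambda'$. This event has probability $O(1/\nu)$, by Chebyshev's inequality applied at the points of a fixed finite net and to the average of the $a(\mathbf s_i)$. Outside an event of exponentially small probability, $T(\mathbf w/\sqrt\nu)$ is a singleton represented in $Q_\nu$.

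For each Borel set $H\subset U$, apply Lemma 2.3 to $D=Q_\nu\cap x_\nu^{-1}(H)$. Theorem A1 gives $\delta_\nu=O(\nu^{-1/2})$, and the resulting one-sided bound controls the total variation distance as before. □

The order cannot be improved, as the mean of a skewed distribution shows.

## 3. Uniqueness for Stochastic Programs

For polyhedral constraints, (1.2) can be replaced by its linearization. Let $N=N_X$, where $X$ is a convex polyhedron. Suppose that $E\mathbf f$ has a *strong B-derivative* $\dot f$ at $x^*$. This means that $\dot f$ is positively homogeneous and that the Lipschitz constant of $E\mathbf f(x^*+\cdot)-\dot f$ on $tB$ tends to zero with $t$.

Let $K$ be the intersection of $E\mathbf f(x^*)^\perp$ with the tangent cone to $X$ at $x^*$, and let $\Pi_K$ be the projection onto $K$. For small $v$ one has $R(y^*+v)=x^*+\Pi_Kv$ [4, Section 4.1]. Consequently

$$DF^{-1}(0|x^*)(w)=T'(w):=\{v\mid w\in\dot f(v)+N_K(v)\}.$$

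**Theorem 3.1.** *In this setting, A.1–2 and P.1–5 imply*

$$d_{TV}\bigl(\pi(\sqrt\nu[\mathbf J^\nu-x^*]),\ \pi(T'(\mathbf w))\bigr)\to0.$$

*The distance is $O(\nu^{-1/2})$ if, in addition, the hypotheses of Theorem 2.7 hold and $E\mathbf f$ has a Lipschitz derivative near $x^*$.*

**Proof.** Put $\Psi(u)=\dot f(\Pi_Ku)+u-\Pi_Ku$. Then $\Pi_K$ maps $\Psi^{-1}(w)$ bijectively onto $T'(w)$. For small $r$ we have $\sqrt\nu(x_\nu(u)-x^*)=\Pi_Ku$ on $Q_\nu$. The Lipschitz constant of $\Phi_\nu-\Psi$ tends to zero on bounded sets, and (2.2) passes to $\Psi$. The proof of Theorem 2.5, with $\Psi_\nu=\Psi$, gives the first assertion.

Under the additional hypotheses, $\Phi_\nu$ is injective on $Q_\nu$ and $\Psi$ is injective on $\mathbb R^n$. Almost everywhere on $Q_\nu$,

$$|\nabla\Phi_\nu-\nabla\Psi|\le C|u|\nu^{-1/2},\qquad|\Phi_\nu-\Psi|\le C|u|^2\nu^{-1/2}.$$

By (2.2), the densities $|\det\nabla\Phi_\nu|\varphi(\Phi_\nu)$ and $|\det\nabla\Psi|\varphi(\Psi)$ then differ by $O(\nu^{-1/2})$ in $L^1(Q_\nu)$. The first has mass exponentially close to one. Now use Theorem 2.7. □

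Consider next the program

$$\begin{aligned}&\text{minimize}&&\overline{\mathbf h}^\nu(x)\\&\text{subject to}&&\overline{\mathbf g}_j^\nu(x)=0\quad(j\le m_1),\qquad\overline{\mathbf g}_j^\nu(x)\le0\quad(m_1<j\le m).\end{aligned}\tag{3.1}$$

Its Kuhn–Tucker system has the form (1.1) in the variables $(x,p)$, with

$$f=(\nabla h+\nabla g^Tp,\,-g),\qquad X=\mathbb R^{n+m_1}\times\mathbb R_+^{m-m_1}.$$

Let $(x^*,p^*)$ be a Kuhn–Tucker pair of the true program, with inactive constraints omitted. Let $I_0$ index the inequalities with $p_j^*=0$, and let $I_+$ index the other constraints.

**Assumptions for Stochastic Programs.**

**S.1** The integrands are continuously differentiable in $x$, and $f$ satisfies P.1–5 near $(x^*,p^*)$. The functions $E\mathbf h$ and $E\mathbf g$ are twice continuously differentiable.

**S.2** The rows $G_j$ of $G=\nabla E\mathbf g(x^*)$ are linearly independent.

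**S.3** The Hessian $H$ in $x$ of the true Lagrangian at $(x^*,p^*)$ satisfies $u^THu>0$ for every nonzero $u$ with $G_ju=0$ for $j\in I_+$ and $G_ju\le0$ for $j\in I_0$.

Here P.5 requires nondegenerate noise in the constraints as well as in the gradient.

**Theorem 3.2.** *Assume S.1–3, and let $U$ be a sufficiently small ball about $(x^*,p^*)$. The probability that (3.1) has exactly one Kuhn–Tucker pair in $U$ converges. Its limit is one if and only if $H$ is positive semidefinite on the subspace*

$$V=\{u\mid G_ju=0\text{ for }j\in I_+\}.$$

**Proof.** The set $T'(w_1,w_2)$ consists of the Kuhn–Tucker pairs $(u,v)$ of

$$\begin{aligned}&\text{minimize}&&\tfrac12u^THu-w_1^Tu\\&\text{subject to}&&(Gu+w_2)_j=0\quad(j\in I_+),\qquad(Gu+w_2)_j\le0\quad(j\in I_0).\end{aligned}\tag{3.2}$$

For $w=0$, such a pair has $u^THu=0$. Hence $u=0$ by S.3, and $v=0$ by S.2. So A.2 holds for small $U$. By Theorem 3.1, the limit exists and equals $P\{T'(\mathbf w)\text{ is a singleton}\}$.

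For every $w$, problem (3.2) is feasible by S.2, and its objective is coercive on the feasible set by S.3. It therefore has a global minimizer.

Suppose $H$ is positive semidefinite on $V$. Then (3.2) is convex. For fixed $w_2$, its minimizers form the subdifferential of a finite convex function of $w_1$, which is a singleton for almost every $w_1$. The multipliers are unique by S.2. So the limit is one.

Otherwise, put $V_I=\{u\in V\mid G_ju=0\text{ for }j\in I\}$, and choose a maximal $I\subset I_0$ such that $H$ is not positive semidefinite on $V_I$. We claim that $H$ is nondegenerate on $V_I$. A nonzero vector $z$ in the kernel of the restricted form would, by S.3, have $G_jz\ne0$ for some $j\in I_0\setminus I$. Then $V_I=V_{I\cup\{j\}}\oplus\mathbb Rz$, and maximality would make $H$ positive semidefinite on $V_I$, a contradiction.

Let $v$ be supported on $I_+\cup I$ and $t$ on $I_0\setminus I$. By the claim and S.2, the linear map

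$$(u,v,t)\mapsto w=(Hu+G^Tv,\ -Gu-t)$$

is invertible. The conditions $v_j>0$ for $j\in I$ and $t_j>0$ for $j\in I_0\setminus I$ thus describe a nonempty open set of $w$. For these $w$, the pair $(u,v)$ is a Kuhn–Tucker pair of (3.2). However, a small move along a direction of negative curvature in $V_I$ remains feasible and lowers the objective. A global minimizer therefore gives a second pair, and the limit is less than one. □

**Remark 3.3.** Robinson [13] observed that second-order sufficiency allows perturbed solutions to split. For example, take $H=\begin{pmatrix}1&2\\2&1\end{pmatrix}$, $G=-I$ and $I_+=\emptyset$. At $w_1=(1,1)$, $w_2=0$, problem (3.2) has the three stationary points $(1,0)$, $(0,1)$ and $(\frac13,\frac13)$, and they persist for nearby $w$. The uniqueness of the limiting pair in [9, Theorem 3.2] therefore needs an additional hypothesis. Theorem 3.2 above identifies it for (3.1).

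We close this section with the tracking problem of [9, Section 4], where $f(x,r)=r\min(r^Tx,0)$ and $N=N_X$ is polyhedral.

**Corollary 3.4.** *Let $x^*$ solve the tracking problem. Suppose that $E|\mathbf r|^4<\infty$ and that the absolutely continuous part of the law of $\mathbf r$ charges $\{r\mid r^Tx^*<0\}$. Then $T'$ is single-valued and, for small $U$, $\pi(\sqrt\nu[\mathbf J^\nu-x^*])$ converges to $T'(\mathbf w)$ in total variation.*

**Proof.** Assumptions P.1–4 hold with $a(r)=|r|^2$. The B-derivative computed in [9] is

$$\dot f(v)=E[\mathbf r\mathbf r^Tv;\ \mathbf r^Tx^*<0]+E[\mathbf r\min(\mathbf r^Tv,0);\ \mathbf r^Tx^*=0].$$

It is strong, because the remainder has Lipschitz constant at most $E[|\mathbf r|^2;\,0<|\mathbf r^Tx^*|\le t|\mathbf r|]$ on $tB$. It is also strongly monotone, so $T'$ is single-valued and A.2 holds.

For some $\varepsilon>0$, the law of $\mathbf r$ dominates $\varepsilon$ times Lebesgue measure on a bounded set of positive volume in $\{r^Tx^*\le-2\varepsilon\}$. For $x$ near $x^*$, the map $r\mapsto(r^Tx)r$ is injective on this set, with absolute Jacobian $2|r^Tx|^n\ge2\varepsilon^n$. This gives P.5, and Theorem 3.1 applies. □

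## 4. Limits of the Theory

In this section $n=1$, $N=0$, $x^*=0$ and $U=[-1,1]$. We first show that Theorem 2.5 does not extend to the exact number of solutions.

**Example 4.1.** Let $\psi(0)=0$. On $[1/(j+1),1/j]$, let $\psi$ be the identity if $j$ is even. If $j$ is odd, let it be the zigzag with slopes $3,-3,3$ that covers this interval three times. Almost every $w\in(0,1)$ has one or three preimages, according to the parity of $\lfloor1/w\rfloor$. Put

$$f(x,s)=\psi(|x|)-s'-s''\psi(\max(x,0)),$$

where $s=(s',s'')$ is standard normal. Then A.1–2 and P.1–5 hold, and (1.2) almost surely has $0$, $2$ or $6$ solutions.

The sampled equation reads $\psi(|x|)=\bar s'$ for $x<0$ and $\psi(x)=\bar s'/(1-\bar s'')$ for $x>0$. The reciprocals of the right-hand sides differ by $\bar s''/\bar s'$. Conditionally on any value of $\sqrt\nu\,\bar s'$ in $[1,2]$, this difference is centered normal with variance in $[\frac14,1]$. So the parities differ, and $\mathbf J^\nu$ has exactly four points, with probability bounded away from zero.

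In the second construction the sample mean encodes the sample, and the integrand reads the code. It is related to the examples of [18, 19], but the exceptional points must now be placed at the solution itself.

**Theorem 4.2.** *Let $\{m_\nu\}$ be any sequence of positive integers. There is an integrand satisfying P.1–4, with $a\equiv17$, $\Sigma>0$ and $E\mathbf f(x)=x$, such that almost surely, for all large $\nu$, the set $\mathbf J^\nu$ has at least $m_\nu$ points.*

**Proof.** Let $Z_k\subset[-1,1]$ be a centered and rescaled copy of $\{(k+1)^i\mid1\le i\le k2^k\}$. A sum of $k$ elements of $Z_k$ determines its summands. Let $s=(\zeta_1,\zeta_2,\dots)$ have independent coordinates, with $\zeta_k$ uniform on $Z_k$.

We choose positive numbers $\alpha_1,r_1,\alpha_2,r_2,\dots$ in this order. Put

$$t_k(s)=\sum_{j\le k}\alpha_j\zeta_j,\qquad t=\lim_kt_k,\qquad\varepsilon_k=4^{-m_k}r_k,$$

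and let $\bar t_k^\nu$ be the average of $t_k$ over $\nu$ observations.

Take $\alpha_k$ so small that the value $z$ of $\bar t_k^k$ determines the average of $\zeta_k$ over the $k$ observations. Then $z$ also determines the set $Z_k(z)$ of observed values of $\zeta_k$, and this set has probability at most $2^{-k}$. Let $A_k$ be the finite set of possible nonzero values of $z$.

Take $r_k$ smaller than the gaps of $A_k\cup\{0\}$, and so small that

$$P\{\bar t_k^\nu\in A_k+(0,r_k)\text{ for some }\nu\}\le2^{-k}. \tag{4.1}$$

This is possible because $\bar t_k^\nu\to0\notin A_k$ almost surely as $\nu\to\infty$. We also make the choices decrease fast enough that

$$\sum_{l>k}(\alpha_l+2r_l)<\varepsilon_k/2\quad\text{for every }k. \tag{4.2}$$

Let $b_k\ge0$ be the sum of the tent functions with slopes $\pm8$ on the disjoint intervals $[4^{-i}r_k,\,3\cdot4^{-i}r_k]$, $1\le i\le m_k$. It is supported in $[\varepsilon_k,3r_k/4]$ and bounded by $2r_k$. Define

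$$g_k(x,s)=\sum_{z\in A_k}b_k(x-z)\,1\{\zeta_k\in Z_k(z)\},\qquad g=\sup_kg_k,$$

$$f(x,s)=x-t(s)-g(x,s)+E\mathbf g(x).$$

Each $g_k(\cdot,s)$ is $8$-Lipschitz, and hence so is $g(\cdot,s)$. Thus $f(\cdot,s)$ is $17$-Lipschitz and $E\mathbf f(x)=x$. Moreover $f(0,s)=-t(s)$ is bounded and has positive variance.

For fixed $k$, the event $\bar t_k^\nu\in A_k+(0,r_k)$ almost surely occurs for only finitely many $\nu$. By (4.1) and the Borel–Cantelli lemma, it almost surely occurs for only finitely many pairs $(k,\nu)$. Also $P\{\bar t_\nu^\nu=0\}\le2^{-\nu}$. So almost surely, for all large $\nu$, none of these events occurs, the point $z=\bar t_\nu^\nu$ belongs to $A_\nu$, and $[z,z+r_\nu]\subset U$.

For $k<\nu$, inequality (4.2) places $[z,z+r_\nu]$ within $\varepsilon_k/2$ of $\bar t_k^\nu$. Hence $g_k(\cdot,s)$ vanishes on this interval for every $s$. For each of the $\nu$ observations, $g_\nu(x,\mathbf s_i)=b_\nu(x-z)$ on the interval. The terms with $k>\nu$ are controlled by (4.2). With $p=\#Z_\nu(z)/\#Z_\nu\le\frac12$, we obtain

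$$\bigl|\overline{\mathbf f}^\nu(x)-(x-z)+(1-p)\,b_\nu(x-z)\bigr|<\varepsilon_\nu/2\qquad(z\le x\le z+r_\nu).$$

So $\overline{\mathbf f}^\nu$ is negative at the peak of each of the $m_\nu$ tents and positive at its right endpoint. Each tent therefore contains a zero. □

## Appendix

We need a uniform, one-sided form of Prokhorov's local limit theorem [11]. The proof uses the classical tools of truncation, exponential weighting and Fourier inversion; compare [10].

**Theorem A1.** *Assume P.1–5. Then $\Sigma(x)=\operatorname{cov}f(x,\mathbf s_1)$ is uniformly positive definite on $U$. Let $\varphi_x$ be the centered normal density with this covariance. There are numbers $\tau_\nu\to0$ such that, for every $x\in U$, the law of $\sqrt\nu(\overline{\mathbf f}^\nu-E\mathbf f)(x)$ dominates the signed density*

$$\varphi_x(z)-\tau_\nu e^{-|z|}.$$

*If $f(x^*,\mathbf s_1)$ and $a(\mathbf s_1)$ have finite third moments, one may take $\tau_\nu=O(\nu^{-1/2})$.*

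**Proof.** All constants below are independent of $x$, and it suffices to treat large $\nu$. The centered sum of $k$ terms has a square-integrable envelope $Y$ that does not depend on $x$. By P.5 and Chebyshev's inequality, after reducing $\beta$ its law dominates a measure $\alpha$ of mass $\beta$, with density at most $M$ and support in a fixed ball. This gives uniform positive definiteness.

Let $\mu=\alpha+\alpha'$ be the restriction of that law to $\sqrt\nu B$, and let $m=\lfloor\nu/k\rfloor$. Let $\mu_0$ be the law of the centered sum of the remaining $\nu-mk$ terms, restricted in the same way. The law of the full centered sum dominates the positive measure

$$\sigma=\mu_0*\bigl(\mu^{*m}-\alpha'^{*m}-m\,\alpha*\alpha'^{*(m-1)}\bigr).$$

Each term in the binomial expansion of $\sigma$ contains $\alpha*\alpha$. So its image under $z\mapsto z/\sqrt\nu$ has a continuous density $q$.

Fix a unit vector $\theta$ and put $\zeta=\theta+it$ for $t\in\mathbb R^n$. Write $\hat\sigma(t)=\int e^{\zeta\cdot z/\sqrt\nu}\sigma(dz)$, and similarly for the other measures. Fourier inversion gives

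$$e^{\theta\cdot z}|q(z)-\varphi_x(z)|\le\int\bigl|\hat\sigma(t)-e^{\zeta^T\Sigma(x)\zeta/2}\bigr|\,dt. \tag{A1}$$

Put $\omega(\rho)=\rho+E[Y^2\min(1,\rho Y)]$. For $|t|\le\varepsilon\sqrt\nu$, Taylor's formula gives

$$\hat\mu(t)=e^{k\zeta^T\Sigma(x)\zeta/(2\nu)}+O\bigl(\nu^{-1}|\zeta|^2\omega(|\zeta|/\sqrt\nu)\bigr),\qquad\hat\mu_0(t)=1+O(|\zeta|^2/\nu).$$

The truncation errors are included here, since $|\zeta|\ge1$. For small fixed $\varepsilon$, both $\hat\mu(t)$ and the exponential have modulus at most $\exp((C-c|t|^2)/\nu)$ for some $c>0$. The two terms subtracted in $\sigma$ have exponentially small transforms, because $|\hat\alpha'|\le1-\beta+C\nu^{-1/2}$. On this range, the integrand in (A1) is therefore at most

$$Ce^{-c'|t|^2}\omega(|\zeta|/\sqrt\nu)+Ce^{-c'\nu}$$

for some $c'>0$.

Now let $|t|\ge\varepsilon\sqrt\nu$. The points $z$ of the fixed ball at which $t\cdot z/\sqrt\nu$ is within $\delta$ of a given phase, modulo $2\pi$, occupy volume at most $C_\varepsilon\delta$. Since $\alpha$ has bounded density, it follows that $|\hat\alpha|\le\beta-2c_\varepsilon+C\nu^{-1/2}$ for some $c_\varepsilon>0$. Thus $|\hat\alpha|+|\hat\alpha'|\le1-c_\varepsilon$ for large $\nu$, and the binomial expansion gives

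$$|\hat\sigma(t)|\le Cm^2(1-c_\varepsilon)^{m-2}|\hat\alpha(t)|^2.$$

By Plancherel's theorem, $\int|\hat\alpha|^2\le C\nu^{n/2}$. So this range contributes an exponentially small amount to (A1).

The right side of (A1) therefore tends to zero, uniformly in $x$ and $\theta$. With third moments we have $\omega(\rho)\le C\rho$, and the bound is $O(\nu^{-1/2})$. Choosing $\theta$ with $\theta\cdot z=|z|$ completes the proof. □
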